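# Isotropic Memoryless Protocols for Exact Distributed Optimization on SO(3): A Normal Form and the Necessity of Signum Feedback over Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signum consensus feedback combined with local gradient descent can minimize a sum of local costs exactly, with fixed gains and no auxiliary states. We prove a converse. Each of $n\ge5$ agents on $\mathrm{SO}(3)$ applies a time-invariant function of its own gradient and the relative attitudes it measures. These functions may differ between agents and may be arbitrarily discontinuous in the relative attitudes. We assume that they are measurable, locally bounded, continuous in the gradient uniformly in the relative attitudes, and equivariant under rotations and reflections. Suppose that every Filippov solution starting from consensus inside an operating ball converges to the minimizer, for all costs in a standard class with gradient bound $M$. Then, on any directed graph, the inputs are affine in gradients of norm below $M$, with coupling terms that sum to zero. This holds up to an invertible, gradient-dependent gain matrix at each agent and terms that vanish at consensus. On graphs without cycles of length three or four, including trees, the couplings must be reciprocal signum terms. Two limits follow for protocols in this class whose laws depend only on the agent's degree. One such protocol works on a family of bounded-degree undirected graphs if and only if the graphs are expanders. Under an input bound, signum feedback has the best worst-case exponential rate over paths with at most $n$ agents, up to a factor $1+O(1/n)$.

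## I. Introduction

Agents that minimize a sum of heterogeneous costs must come to rest at a point where their individual gradients do not vanish. Something must therefore cancel each local gradient after the disagreement has disappeared. Diminishing gains and auxiliary states are the usual remedies. We ask what is possible without either, when a rigid body knows only its own gradient and the relative attitudes of its neighbors.

For continuous feedback, the known answers are negative. Shi, Proutiere, and Johansson [2] show that a broad class of continuous static laws reaches optimal consensus only if the local costs share a minimizer. Qu and Li [3] give a related obstruction in discrete time. For linear time-invariant algorithms, Ref. [4] derives a canonical form with two states per agent and proves that one state is insufficient, and Ref. [5] gives a general decomposition. These results do not apply to discontinuous feedback.

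Discontinuous feedback does succeed. Lin, Ren, and Farrell [6] use signum coupling in Euclidean space. Ben-Ameur, Bianchi, and Jakubowicz [7] characterize by cut inequalities when the associated total-variation penalty is exact. On $\mathrm{SO}(3)$, Wang and Ren [1] prove that

$$\omega_i=\alpha\sum_{j\in\mathcal N_i}\operatorname{sgn}(e_{ij})-\gamma\nabla_{R_i}f_i \tag{1}$$

achieves finite-time consensus and exponential convergence on trees within a convex operating ball, provided $\alpha/\gamma>nM/2$. They leave open whether this condition is optimal. With bounded angular velocities, it makes the optimization $n$ times slower as the network grows. An analysis of (1) cannot tell whether a different memoryless law would avoid this cost.

We answer this question by determining the form of all laws in a broad class. The difficulty is that the Filippov set of an arbitrary measurable law has no evident structure. We show by a degree argument that exactness forces this set into a proper linear subspace, which gives a linear identity among the inputs. Comparing these identities for different gradients then determines the laws near consensus.

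*Our contributions are as follows.* They concern $n\ge5$ agents and memoryless laws that are regular, isotropic, and exact in the sense of Section III.

(i) We obtain a normal form on an arbitrary directed graph. Linearity in the gradient and cancellation of the couplings are consequences of convergence alone; see Theorem 1(i)–(ii).

(ii) On graphs without cycles of length three or four, we show that the coupling is a sum of reciprocal signum terms. On paths, the gain ratio must reach $M\lfloor n/2\rfloor$. The threshold of [1] therefore cannot be lowered for even $n$ by any law in the class; see Theorem 1(iii).

(iii) For laws that depend only on the agent's degree, we characterize the bounded-degree undirected networks that admit a size-independent design. We also show that the rate of (1) on paths is asymptotically optimal under an input bound; see Corollaries 1 and 2.

Section V proves the theorem, and Section VI derives the corollaries.

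## II. Preliminaries

### A. Geometry and graphs

We use the bi-invariant metric and body coordinates of [1]. Thus $\dot R_i=R_i\omega_i^\wedge$, the gradient $\nabla_Rf$ is a vector in $\mathbb R^3$, and $e_{ij}:=(\log(R_i^\top R_j))^\vee$. The error $e_{ij}$ is defined off a null set, with $e_{ji}=-e_{ij}$ and $\|e_{ij}\|=d(R_i,R_j)$. We put $\operatorname{sgn}(z):=z/\|z\|$ and $\operatorname{sgn}(0):=0$.

For a connected undirected graph, let $\partial S$ be the set of edges leaving a vertex set $S$. The edge expansion is $h:=\min_{0<|S|\le n/2}|\partial S|/|S|$. Vectors $\xi_i$ with zero sum satisfy the standard inequality

$$h\sum_i\|\xi_i\|\le2\sum_{\{i,j\}\text{ edge}}\|\xi_i-\xi_j\|. \tag{2}$$

For scalars, integrating the definition of $h$ over level sets bounds the deviation from a median, and passing to the mean costs a factor of two. Averaging over one-dimensional projections gives the vector case.

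### B. Germs at consensus and Filippov sets

Consider bounded measurable functions on $\mathrm{SO}(3)^n$ that are invariant under common left multiplication. They are functions of $X=(X_j)_j$, where $X_j:=R_1^\top R_j$, and consensus corresponds to $X=I$. Define

$$\sigma(\varphi):=\operatorname*{ess\,limsup}_{X\to I}\varphi(X),\qquad \|\varphi\|_0:=\sigma(\|\varphi\|).$$

A *germ* is a class of such functions modulo those with $\|\varphi\|_0=0$. An equality of germs is thus an equality up to terms that essentially vanish at consensus. The real germs form a Banach space $\mathbb A$, a quotient of $L^\infty$. Let $\mathbb A_U$ consist of the germs of functions that involve only agents in $U$. If $|U|\le1$, these are the constants.

A *mean* is a linear functional $m$ on $\mathbb A$ with $m\le\sigma$. Means fix constants and form a convex weak\* compact set. We apply them entrywise. For a vector or matrix germ $\varphi$, put

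$$\langle\varphi\rangle:=\{m(\varphi):m\text{ is a mean}\}.$$

By the Hahn–Banach theorem, this compact convex set has support function $p\mapsto\sigma(p^\top\varphi)$. It is therefore the Filippov set [8] of $\varphi$ at consensus. The support function also gives two facts:

- **(G1)** The Hausdorff distance between $\langle\varphi\rangle$ and $\langle\varphi'\rangle$ is at most $\|\varphi-\varphi'\|_0$.
- **(G2)** $\|\varphi\|_0=\max\{\|v\|:v\in\langle\varphi\rangle\}$. In particular, a germ annihilated by every mean is zero.

### C. Topological facts

We use two classical theorems [9].

*Borsuk's theorem* states that an odd continuous map from a sphere centered at $0\in\mathbb R^3$ to $\mathbb R^3\setminus\{0\}$ has odd degree. Such a map therefore takes values in every direction. Moreover, a continuous map on the enclosed ball whose boundary values have nonzero degree covers a neighborhood of $0$.

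*Kakutani's theorem* states that a set-valued self-map of a closed Euclidean ball has a fixed point if it has nonempty convex values and a closed graph.

## III. Problem Statement and Assumptions

Agent $i$ measures $e_{ij}$ for $j$ in a set $\mathcal N_i$. Sensing need not be mutual, and we write $i\leftrightarrow j$ when it is. The *view* of agent $i$ is $V_i:=\mathcal N_i\cup\{i\}$. The *underlying graph* joins two agents when at least one senses the other. A *memoryless protocol* is a collection of laws

$$\omega_i=k_i\bigl(\nabla_{R_i}f_i,\ (e_{ij})_{j\in\mathcal N_i}\bigr). \tag{3}$$

The functions $k_i$ may be designed with full knowledge of the graph and of the bound $M$ below.

**Assumption 1 (Regularity).** Each $k_i$ is Borel measurable and bounded on bounded sets. For each $y$, $\sup_e\|k_i(y',e)-k_i(y,e)\|\to0$ as $y'\to y$.

**Assumption 2 (Isotropy).** $k_i(Qy,(Qe_j)_j)=Qk_i(y,(e_j)_j)$ for every $Q\in\mathrm O(3)$.

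Assumption 1 imposes no continuity in the relative attitudes. Assumption 2 says that the law favors no axis and no handedness.

Fix $M>0$ and a closed geodesic ball $\mathcal C$ with center $R_c$ and radius $\rho<\pi/2$. Following [1], we call $C^2$ costs $f_1,\dots,f_n$ on $\mathrm{SO}(3)$ *admissible* if:

- $F:=\sum_if_i$ is geodesically strongly convex on $\mathcal C$, with minimizer $R^*$ in the interior;
- $\|\nabla f_i\|\le M$ on $\mathcal C$ for every $i$;
- each $-\nabla f_i$ points weakly inward on $\partial\mathcal C$.

The closed-loop field is bounded and measurable, so Filippov solutions exist and extend to all $t\ge0$.

**Definition 1 (Exactness).** A protocol is *exact* if, for all admissible costs, every Filippov solution starting at a state $(R,\dots,R)$ with $R\in\operatorname{int}\mathcal C$ converges to $(R^*,\dots,R^*)$.

This definition requires no stability, no rate, and no convergence from disagreement. By [1], the law (1) is exact on undirected trees when $\alpha/\gamma>nM/2$.

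Let $B:=\{y\in\mathbb R^3:\|y\|<M\}$, and write $k_i(y)\in\mathbb A_{V_i}^3$ for the germ of $k_i(y,\cdot)$. A *profile* is a tuple $g\in B^n$. It is *balanced* if $\sum_ig_i=0$. By Assumption 1, $k_i(y)$ is continuous in $y$, and the Filippov set at a consensus state with gradients $g$ is

$$K(g)=\bigl\langle(k_1(g_1),\dots,k_n(g_n))\bigr\rangle. \tag{4}$$

## IV. Normal Form and Main Result

**Theorem 1 (Normal form of exact protocols).** *Let $n\ge5$, and suppose that the protocol (3) satisfies Assumptions 1–2 and is exact.*

*(i) Arbitrary graphs. There are continuous maps $A_i:B\to\mathrm{GL}(3)$, germs $\Psi_i\in\mathbb A_{V_i}^3$, and a $3\times3$ matrix germ $\Upsilon$ such that*

$$k_i(y)=A_i(y)(\Psi_i-\Upsilon y)\quad(y\in B),\qquad\sum_i\Psi_i=0. \tag{5}$$

*The entries of $\Upsilon$ belong to every $\mathbb A_{V_i}$, and every matrix in $\langle\Upsilon\rangle$ is invertible.*

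*(ii) Sliding dynamics and cuts. Suppose that some two views share at most one agent. Then one can take $\Upsilon=I$. With this choice, $A_i$ and $\Psi_i$ are determined by the function $k_i$ alone, and $A_i(0)=\gamma_iI$ for a scalar $\gamma_i\ne0$. If $(\omega,\dots,\omega)\in K(g)$ for a profile $g$, then*

$$\Bigl(\sum_iA_i(g_i)^{-1}\Bigr)\omega=-\sum_ig_i. \tag{6}$$

*Every set $S$ of at most $n/2$ agents satisfies*

$$\Bigl\|\sum_{i\in S}\Psi_i\Bigr\|_0\ge M|S|. \tag{7}$$

*(iii) Necessity of signum feedback. Suppose that the underlying graph has no cycle of length three or four. Then (ii) applies, and there are bounded measurable scalar functions $\beta_{ij}=\beta_{ji}$ such that, as germs,*

$$k_i(y)=A_i(y)\Bigl(\sum_{j\leftrightarrow i}\beta_{ij}(\|e_{ij}\|)\operatorname{sgn}(e_{ij})-y\Bigr)\quad(y\in B). \tag{8}$$

*With $\bar\beta_{ij}:=\operatorname*{ess\,limsup}_{r\downarrow0}|\beta_{ij}(r)|$,*

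$$\sum_{i\in S,\ j\notin S,\ i\leftrightarrow j}\bar\beta_{ij}\ge M|S|\qquad\text{whenever }|S|\le n/2. \tag{9}$$

The law (1) is the case $A_i\equiv\gamma I$ and $\beta_{ij}\equiv\alpha/\gamma$.

A protocol is *degree-based* if every agent with $d$ neighbors uses the same function $k^{(d)}$. Such a protocol can be run on different graphs without redesign.

**Corollary 1 (Size-independent designs).** *Let $\mathcal F$ be a family of connected undirected graphs with degrees at most $D$. Some degree-based protocol satisfying Assumptions 1–2 is exact on every graph in $\mathcal F$ if and only if $\inf_{\mathcal F}h>0$.*

**Corollary 2 (Optimal rate on paths).** *Let a degree-based protocol satisfy Assumptions 1–2 and be exact on the undirected paths with $5$ and with $n>5$ agents. Suppose that its inputs have norm at most $\bar\omega$ whenever the gradient has norm at most $M$. Give every agent the cost $\frac\mu2d^2(\cdot,R_c)$ on $\mathcal C$, where $0<\mu\le M/\rho$. Suppose that, on both paths, all solutions starting from consensus near $R_c$ satisfy*

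$$d(R_1(t),R_c)\le Cd(R_1(0),R_c)e^{-\lambda t}$$

*for constants $C,\lambda>0$. Then*

$$\lambda\le\frac{n}{n-5}\cdot\frac{\bar\omega\mu}{(n-1)M}. \tag{10}$$

*Conversely, for every $\lambda<\bar\omega\mu/((n+1)M)$, the gains of (1) can be chosen to obey the same input bound, be exact, and achieve the rate $\lambda$ on all paths with at most $n$ agents.*

**Remark 1 (On the gain condition).** On a path, (9) forces $\bar\beta_{ij}\ge M\lfloor n/2\rfloor$ on a central edge. For the total-variation penalty, cut conditions of this kind are known [7]. Theorem 1 shows that they constrain every law in the class. Inequality (9) also forces the mutual links to connect the network. Hence no law in the class is exact on a directed cycle with $n\ge5$.

**Remark 2 (Scope).** The theorem gives necessary conditions, and it describes a law only to leading order at consensus. It does not assert that every law of the form (8) converges. It does not cover time-varying gains, internal states, exchanged gradients, or laws discontinuous in the gradient.

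## V. Proof of the Main Result

The hypotheses of Theorem 1 hold throughout this section. We write $y^{[i]}$ for the profile with entry $y$ at agent $i$ and zeros elsewhere. A *rest mean* for $g$ is a mean with $m(k_i(g_i))=0$ for all $i$.

### A. Equilibria and reflection

**Lemma 1 (Equilibria).** *For every $g\in B^n$,*

$$g\text{ has a rest mean}\iff g\text{ is balanced}. \tag{11}$$

*Proof.* We first realize $g$ by admissible costs. Let $\bar g$ be the average of the $g_i$, and choose $a$ with $\|\bar g\|<a<M$. Put $\Phi(r):=a\sqrt{\delta^2+r^2}$, and let $f$ be a smooth function equal to $\Phi(d(\cdot,R_c))$ near $\mathcal C$. Its Hessian eigenvalues are $\Phi''(r)$ and $\frac12\Phi'(r)\cot\frac r2$, so it is strongly convex on $\mathcal C$. Its gradient at $R_c\exp(ru^\wedge)$, $\|u\|=1$, is $\Phi'(r)u$. For small $\delta$ there is thus an interior point $R$ with $\nabla_Rf=\bar g$, and $R=R_c$ exactly when $\bar g=0$.

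Choose a smooth cutoff $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes beyond $\varepsilon$, and satisfies $|r\chi'(r)|\le\varepsilon$. Such a cutoff exists because $\int_0^\varepsilon dr/r=\infty$. Define

$$f_i(R\exp\xi^\wedge):=f(R\exp\xi^\wedge)+\chi(\|\xi\|)(g_i-\bar g)^\top\xi.$$

On the support of the cutoff, $\nabla f_i=(1-\chi)\bar g+\chi g_i+O(\varepsilon)$. For small $\varepsilon$ these costs are admissible, with $F=nf$, $R^*=R_c$, and $\nabla_Rf_i=g_i$.

By (4), a rest mean exists exactly when $0\in K(g)$. If $g$ is unbalanced, then $R\ne R^*$, and $0\in K(g)$ would give a constant solution contradicting exactness.

If $g$ is balanced, some solution converges to $(R,\dots,R)$. Suppose $0\notin K(g)$. By separation and upper semicontinuity, there are $p$ and $c>0$ such that $p^\top\omega\ge c$ for all Filippov velocities near that state. In exponential coordinates $\xi$ about the state, $p^\top\dot\xi\ge c/2$ for almost all large times. This contradicts $\xi\to0$. ∎

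The map $\iota:(X_j)_j\mapsto(X_j^\top)_j$ is a measure-preserving smooth involution that fixes consensus. It acts on germs and on means. Call a germ *odd* if $\varphi\circ\iota=-\varphi$ and *even* if $\varphi\circ\iota=\varphi$. Averaging a mean with its image under $\iota$ gives a *symmetric mean*. This annihilates odd germs and agrees with the original mean on even germs.

**Lemma 2 (Reflection).** *For every $y$,*

$$k_i(-y)\circ\iota=-k_i(y). \tag{12}$$

*Proof.* Since $X_iX_j^\top=X_i(X_j^\top X_i)X_i^\top$, the map $\iota$ sends $e_{ij}$ to $-X_ie_{ij}$. Assumption 2 with $Q=-X_i$ gives

$$k_i(-y,-X_ie)=-X_ik_i(X_i^\top y,e).$$

By Assumption 1, the difference between the right-hand side and $-k_i(y,e)$ tends to zero as $X\to I$. ∎

In particular, the germs $w_i:=k_i(0)$ are odd.

### B. Independence and the balance law

**Lemma 3 (Independence).** *For each $j$, the $3(n-1)$ components of $(w_l)_{l\ne j}$ are linearly independent, and $0\in\operatorname{int}\langle(w_l)_{l\ne j}\rangle$.*

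*Proof.* Suppose that $\sum_{l\ne j}p_l^\top w_l=0$ with some $p_i\ne0$. For $\|y\|=M/2$, define

$$Z(y):=\{m(w_i):m\text{ is a rest mean for }y^{[i]}-y^{[j]}\}.$$

These sets are convex, and they are nonempty by (11). Their graph is compact, by compactness of the set of means and continuity in $y$. By (12), $Z(-y)=-Z(y)$.

The means in question annihilate $w_l$ for $l\ne i,j$. Hence $Z(y)$ lies in the plane $p_i^\perp$. Also $0\notin Z(y)$, since otherwise the unbalanced profile $-y^{[j]}$ would have a rest mean.

Separation and a partition of unity give a continuous map $q$ from the sphere to $p_i^\perp$ with $q(y)^\top z>0$ for all $z\in Z(y)$. The odd map $q(y)-q(-y)$ has the same property. It never vanishes and takes values in a plane, contrary to Borsuk's theorem. This proves independence.

The set $\langle(w_l)_{l\ne j}\rangle$ is convex and symmetric about $0$. By independence and (G2), it lies in no hyperplane through $0$. Hence $0$ is an interior point. ∎

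The next lemma turns the equilibrium property (11) into a linear identity among the inputs.

**Lemma 4 (Balance law).** *Fix $i$ and put $\varphi(g):=(k_l(g_l))_{l\ne i}$. Let $\mathcal U\subseteq B^n$ be open, convex, and symmetric about $0$, with $0\in\operatorname{int}\langle\varphi(g)\rangle$ for all $g\in\mathcal U$. For every balanced $g\in\mathcal U$, there are matrices $\Lambda_l$ such that*

$$k_i(g_i)=\sum_{l\ne i}\Lambda_lk_l(g_l). \tag{13}$$

*Moreover, $0\in\operatorname{int}\langle k_i(g_i)\rangle$.*

*Proof.* For $g\in\mathcal U$, put

$$\Gamma(g):=\langle(\varphi(g),k_i(g_i))\rangle,\qquad H(g):=\{v:(0,v)\in\Gamma(g)\}.$$

Thus $H(g)$ is the set of velocities available to agent $i$ while the others rest. It is nonempty, compact, and convex, and $H(-g)=-H(g)$. By (11), it contains $0$ exactly when $g$ is balanced.

We check that $H$ is Hausdorff continuous. By (G1), the sets $\langle\varphi(g)\rangle$ locally contain a common ball about $0$, of radius $\eta$ say. Suppose that $\Gamma(g)$ and $\Gamma(g')$ are within distance $\varepsilon$, and let $v\in H(g)$. Choose $(u,v')\in\Gamma(g')$ within $\varepsilon$ of $(0,v)$. If $u\ne0$, take its convex combination with a point of $\Gamma(g')$ whose first block is $-\eta u/\|u\|$, giving that point weight $\|u\|/(\eta+\|u\|)$. This produces an element of $H(g')$ within $O(\varepsilon)$ of $v$. The argument is symmetric in $g$ and $g'$.

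Consequently, for each $v\in\mathbb R^3$, the point $q_v(g)$ of $H(g)$ nearest to $v$ is continuous in $g$. The map $q_0$ is odd.

Fix a balanced $g\in\mathcal U$ and an agent $j\ne i$. Choose $\delta>0$ so that $tg+y^{[j]}\in\mathcal U$ for $0\le t\le1$ and $\|y\|\le\delta$. These profiles are unbalanced when $y\ne0$. On the sphere $\|y\|=\delta$, the maps $y\mapsto q_0(tg+y^{[j]})$ therefore form a homotopy without zeros, starting from an odd map. By convexity of $H$, the straight-line homotopy from $q_0(g+y^{[j]})$ to $q_v(g+y^{[j]})$ has no zeros either.

By Borsuk's theorem, the image of the ball $\|y\|\le\delta$ under $y\mapsto q_v(g+y^{[j]})$ contains a neighborhood of $0$. This image lies in $\langle k_i(g_i)\rangle$, which proves the last assertion. A zero can occur only at $y=0$, so $q_v(g)=0$ for every $v$. Hence $H(g)=\{0\}$.

Now let $z\in\Gamma(g)$. For small $\varepsilon>0$, choose $z'\in\Gamma(g)$ whose first block is $-\varepsilon$ times that of $z$. The point $(\varepsilon z+z')/(1+\varepsilon)$ of $\Gamma(g)$ has zero first block, so it is zero. Thus $-\varepsilon z\in\Gamma(g)$, and the convex cone generated by $\Gamma(g)$ is a linear subspace. Projection onto the first block is injective on this subspace. The second block is therefore a linear function of the first throughout $\Gamma(g)$, and (G2) gives (13). ∎

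### C. Averaging out unseen agents

Call an $\mathbb R^3$-valued function *equivariant* if $\varphi((QR_jQ^\top)_j)=Q\varphi((R_j)_j)$ for all $Q\in\mathrm{SO}(3)$. Each function $k_i(0,\cdot)$ is equivariant.

**Lemma 5 (Averaging).** *Suppose that $\varphi=\sum_l\varphi_l$ as germs, where the sum is finite, $\varphi$ involves only agents in $U$, and $\varphi_l$ involves only agents in $U_l$. Then $\varphi$ is a $\|\cdot\|_0$-limit of sums $\sum_l\chi_l$ in which $\chi_l$ involves only agents in $U\cap U_l$. If the $\varphi_l$ are equivariant, the $\chi_l$ can be chosen equivariant.*

*Proof.* Given $\varepsilon>0$, choose a geodesic ball $\mathcal D$ about $I$ such that $\|\varphi-\sum_l\varphi_l\|\le\varepsilon$ almost everywhere on $\mathcal D^n$. Let $\bar\varphi_l$ be the Haar average of $\varphi_l$ over $R_j\in\mathcal D$ for all $j\notin U$. By Fubini's theorem, $\|\varphi-\sum_l\bar\varphi_l\|\le\varepsilon$ almost everywhere on $\mathcal D^U$.

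If $U\cap U_l$ is empty, let $\chi_l$ be the constant $\bar\varphi_l$. Otherwise pick $a\in U\cap U_l$, and define $\chi_l$ by averaging over $R_j\in R_a\mathcal D$ instead. This function is left invariant and involves only $U\cap U_l$. As $R_a\to I$, the symmetric difference of $R_a\mathcal D$ and $\mathcal D$ has measure tending to zero, so $\chi_l-\bar\varphi_l\to0$ uniformly. By left invariance, $\|\varphi-\sum_l\chi_l\|_0\le\varepsilon$. Equivariance is preserved because $\mathcal D$ is invariant under conjugation. ∎

### D. Proof of Theorem 1

*Step 1: Normalization.* By Lemma 3 and (G1), Lemma 4 applies with $i=n$ on a small ball about the zero profile. Every small balanced $g$ therefore satisfies

$$\sum_lP_l(g)k_l(g_l)=0,\qquad P_n(g)=I. \tag{14}$$

Linear independence persists under small perturbations, so the matrices $P_l(g)$ are unique and continuous in $g$.

Each $P_l(0)$ is invertible. Indeed, suppose $q^\top P_l(0)=0$ with $l<n$. Multiplying (14) at $g=0$ by $q^\top$ gives a relation that omits $w_l$ and has coefficient $q$ on $w_n$. Lemma 3 gives $q=0$.

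In Steps 2 and 3, replace $k_l$ by $P_l(0)k_l$. This preserves (11), (12), and continuity in $y$, which are all that Lemmas 3–4 and these steps use. The constant factors are absorbed into $A_l$ afterwards. We now have $P_l(0)=I$ and $\sum_lw_l=0$.

*Step 2: The normal form for small gradients.* All gradients in this step are sufficiently small. Split $k_i(y)=w_i(y)+c_i(y)$ into an odd and an even germ. By (12),

$$w_i(-y)=w_i(y),\qquad c_i(-y)=-c_i(y),\qquad w_i(0)=w_i.$$

The odd and even parts of (14) vanish separately:

$$\sum_lP_l(g)w_l(g_l)=0,\qquad\sum_lP_l(g)c_l(g_l)=0. \tag{15}$$

By independence, the first equation alone determines $P(g)$. Hence $P$ has the same value at two balanced profiles that differ only in the signs of some entries.

We claim that, for balanced $g$,

$$g_i=g_j=0\implies P_i(g)=P_j(g). \tag{16}$$

Put $g^\pm:=g\pm(y^{[i]}-y^{[j]})$, so that $P(g^+)=P(g^-)$. Subtracting the even equations for these two profiles gives

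$$T(g,y)c_i(y)=c_j(y),\qquad T(g,y):=P_j(g^+)^{-1}P_i(g^+).$$

The same identity holds for $g=0$. Hence $(T(g,y)-T(0,y))c_i(y)=0$.

Fix a symmetric mean $m_0$. The map $y\mapsto m_0(c_i(y))$ is odd and continuous. It is nonzero for $y\ne0$, since otherwise $m_0$ would be a rest mean for $y^{[i]}$. By Borsuk's theorem, it takes every direction on every small sphere. For each unit vector $u$, there are therefore points $y\to0$ with $(T(g,y)-T(0,y))u=0$. Passing to the limit gives $T(g,0)=T(0,0)=I$, which proves (16).

Now take $g=y^{[i]}-y^{[j]}$. By (16), the matrices $P_l(g)$ with $l\ne i,j$ are all equal. Multiply the odd equation by their common inverse and use $\sum_lw_l=0$. This gives

$$Y_{ij}w_i(y)+Y_{ji}w_j(y)=w_i+w_j, \tag{17}$$

where $Y_{ij}$ and $Y_{ji}$ tend to $I$ as $y\to0$.

Let $W_i\subset\mathbb A$ be the span of the components of $w_i$. For distinct $i,j,l$, read the three equations (17) modulo $W_i+W_j+W_l$. Their right-hand sides vanish. Eliminating $w_j(y)$ and $w_l(y)$ gives

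$$\bigl(I+Y_{ij}^{-1}Y_{ji}Y_{jl}^{-1}Y_{lj}Y_{li}^{-1}Y_{il}\bigr)w_i(y)\equiv0.$$

The matrix is close to $2I$. The components of $w_i(y)$ therefore lie in $W_i+W_j+W_l$.

Choose three agents other than $i$, and let $\{j,l\}$ range over the three pairs among them. Since $n\ge5$, Lemma 3 shows that the four spaces involved are independent. The three sums thus intersect in $W_i$. Consequently,

$$w_i(y)=A_i(y)w_i,$$

where $A_i$ is continuous and even, with $A_i(0)=I$.

The odd equation in (15) now forces the matrices $P_l(g)A_l(g_l)$ to coincide. With $b_l(y):=A_l(y)^{-1}c_l(y)$, the even equation becomes $\sum_lb_l(g_l)=0$. Each $b_l$ is odd in $y$. Profiles with two nonzero entries show that all $b_l$ equal one function $b$. Profiles with three nonzero entries give $b(y+y')=b(y)+b(y')$. By continuity, $b(y)=-\Upsilon y$ near $0$ for an even matrix germ $\Upsilon$. This proves (5) for small $y$, with $\Psi_i=w_i$.

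Finally, $m(\Upsilon)$ is invertible for every mean $m$. Otherwise $m(\Upsilon)y=0$ for some small $y\ne0$, and the symmetrization of $m$ would be a rest mean for $y^{[i]}$.

*Step 3: Extension to all of $B$.* Suppose that (5) holds for all agents when $\|y\|<r\le M$. We extend it to $\|y\|<\min\{2r,M\}$. Fix $i$ and let

$$\mathcal U:=\Bigl\{g\in B^n:\ \|g_l\|<r\text{ for }l\ne i,\ \ \Bigl\|\sum_{l\ne i}g_l\Bigr\|<M\Bigr\}.$$

To apply Lemma 4, it suffices to show that $0\in\operatorname{int}\langle(w_l-\Upsilon g_l)_{l\ne i}\rangle$ for $g\in\mathcal U$. If this fails, there is a nonzero $p=(p_l)_{l\ne i}$ such that

$$\sum_{l\ne i}p_l^\top m(w_l-\Upsilon g_l)\ge0\quad\text{for every mean }m. \tag{18}$$

Let $\delta=(\delta_l)_{l\ne i}$ range over a small closed ball. The entries $g_l+\delta_l$ can be completed to a balanced profile. By (11), the set $\mathcal M(\delta)$ of means satisfying

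$$m(w_l)=m(\Upsilon)(g_l+\delta_l)\qquad(l\ne i)$$

is nonempty. For small $\eta>0$, the map

$$\delta\mapsto\bigl\{-\eta\,(m(\Upsilon)^\top p_l)_{l\ne i}:m\in\mathcal M(\delta)\bigr\}$$

sends the ball into itself, has convex values, and has a closed graph. Kakutani's theorem gives a fixed point. For the corresponding mean, the left-hand side of (18) equals $-\eta\sum_l\|m(\Upsilon)^\top p_l\|^2$. This is negative because $m(\Upsilon)$ is invertible, a contradiction.

Let $\|y\|<\min\{2r,M\}$. The set $\mathcal U$ contains balanced profiles with $g_i=y$, for example the one with $g_l=-y/(n-1)$ for $l\ne i$. For each such profile, Lemma 4 gives

$$k_i(y)=\sum_{l\ne i}\Lambda_l(w_l-\Upsilon g_l),$$

where the factors $A_l(g_l)$ have been absorbed into $\Lambda_l$. The odd part of this identity determines the $\Lambda_l$ independently of the profile. Transferring a small vector $v$ from $g_{l'}$ to $g_l$ then gives $(\Lambda_l-\Lambda_{l'})\Upsilon v=0$. Applying any mean shows that all $\Lambda_l$ equal one matrix, which we call $-A_i(y)$. Hence

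$$k_i(y)=A_i(y)(w_i-\Upsilon y).$$

The matrix $A_i(y)$ is invertible because $\langle k_i(y)\rangle$ has nonempty interior, by Lemma 4. It is continuous in $y$ because $A_i(y)w_i$ is the odd part of $k_i(y)$.

Finitely many repetitions give (5) on $B$. Since $\Psi_i=A_i(0)^{-1}k_i(0)$ and $\Upsilon y=\Psi_i-A_i(y)^{-1}k_i(y)$, both germs involve only the view $V_i$. This proves (i).

*Step 4: Uniqueness, sliding dynamics, and cuts.* Return to the original laws, and suppose that $|V_a\cap V_b|\le1$. Each entry of $\Upsilon$ lies in both $\mathbb A_{V_a}$ and $\mathbb A_{V_b}$, so it is constant by Lemma 5. Replacing $(A_i,\Psi_i)$ by $(A_i\Upsilon,\Upsilon^{-1}\Psi_i)$ gives $\Upsilon=I$.

Suppose that also $k_i(y)=A'(y)(\Psi'-y)$ with $A'(y)$ invertible. Putting $C(y):=A'(y)^{-1}A_i(y)$ gives

$$\Psi'=C(y)\Psi_i+(I-C(y))y.$$

The components of $\Psi_i$ and the constant $1$ are linearly independent, because $\langle\Psi_i\rangle$ has nonempty interior. Hence $C(y)$ and $(I-C(y))y$ are both independent of $y$. This forces $C=I$ and $\Psi'=\Psi_i$. The errors $(e_{ij})_{j\in\mathcal N_i}$ are independent coordinates, so this uniqueness concerns the function $k_i$ alone, whatever graph it is used on.

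By Assumption 2, the pair $(Q^\top A_i(Qy)Q,\ Q^\top\Psi_i(Qe))$ represents the same law for every $Q\in\mathrm O(3)$. Thus $A_i(0)$ commutes with $\mathrm O(3)$. It follows that $A_i(0)=\gamma_iI$ and $\Psi_i=k_i(0)/\gamma_i$.

If $m(k_i(g_i))=\omega$ for all $i$, then $A_i(g_i)^{-1}\omega=m(\Psi_i)-g_i$. Summing over $i$ gives (6).

For (7), assign $y\in B$ to the agents in $S$ and $-|S|y/(n-|S|)$ to the others. A rest mean for this balanced profile satisfies $m(\sum_{i\in S}\Psi_i)=|S|y$. Let $\|y\|\uparrow M$ and use (G2). This proves (ii).

*Step 5: Graphs without short cycles.* Suppose there are no cycles of length three or four. For $i\ne l$, the views $V_i$ and $V_l$ then share at most one agent unless $i\leftrightarrow l$, in which case they share exactly $\{i,l\}$. Some two agents are nonadjacent, so (ii) applies.

Apply Lemma 5 to $\Psi_i=-\sum_{l\ne i}\Psi_l$, using the equivariant representatives $k_l(0,\cdot)/\gamma_l$. An equivariant constant is zero. An equivariant function of one vector $e$ has a value fixed by all rotations about $e$, so it has the form $\beta(\|e\|)\operatorname{sgn}(e)$. Therefore $\Psi_i$ is a limit of sums of such terms over $j\leftrightarrow i$.

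The lengths and directions of the errors at agent $i$ vary independently. Hence

$$\Bigl\|\sum_{j\leftrightarrow i}\beta_j(\|e_{ij}\|)\operatorname{sgn}(e_{ij})\Bigr\|_0=\sum_{j\leftrightarrow i}\operatorname*{ess\,limsup}_{r\downarrow0}|\beta_j(r)|. \tag{19}$$

Along an approximating sequence, each coefficient is thus Cauchy in the Banach space of bounded measurable germs at $r=0$. The limits $\beta_{ij}$ give (8).

It remains to prove reciprocity. The identity $\sum_i\Psi_i=0$ reads

$$\sum_{\{i,j\}:\,i\leftrightarrow j}(\beta_{ij}-\beta_{ji})(\|e_{ij}\|)\operatorname{sgn}(e_{ij})=0.$$

Distinct links share at most one agent. By Lemma 5, each summand is a limit of equivariant constants, so it is zero. We may therefore take $\beta_{ij}=\beta_{ji}$. The links inside $S$ then cancel in $\sum_{i\in S}\Psi_i$, and (7) gives (9). This proves (iii). ∎

**Remark 3 (Euclidean agents).** The proof applies to single integrators in $\mathbb R^d$, with $3$ replaced by $d$, $e_{ij}=x_j-x_i$, and $\iota(x)=-x$. There, (12) already follows from $k_i(-y,-e)=-k_i(y,e)$. In Euclidean space, part (i) therefore holds with this oddness in place of isotropy, which includes componentwise signum laws.

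## VI. Gain and Rate Limits

### A. Proof of Corollary 1

*Necessity.* Only finitely many graphs have at most $\max\{4,D^2+1\}$ vertices, so we may discard them. Each remaining graph has two agents at distance at least three. Their views are disjoint, so Theorem 1(ii) applies. Since $\Psi_i$ is determined by $k_i$, and at most $D$ laws are used, there is a constant $\kappa$ with $\|\Psi_i\|_0\le\kappa$ on all these graphs.

Let $0<|S|\le n/2$, and let $Z$ be the set of endpoints of the edges in $\partial S$. Put

$$\varphi:=\sum_{i\in S\setminus Z}\Psi_i,\qquad\varphi':=\sum_{i\in S^c\setminus Z}\Psi_i.$$

These germs involve only the relative attitudes within $S$ and within $S^c$, respectively, which are independent variables. Hence, for every $p$,

$$\sigma(p^\top(\varphi+\varphi'))=\sigma(p^\top\varphi)+\sigma(p^\top\varphi')\ge\sigma(p^\top\varphi),$$

where the inequality holds because $\varphi'$ is odd. It follows that

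$$\|\varphi\|_0\le\|\varphi+\varphi'\|_0=\Bigl\|\sum_{i\in Z}\Psi_i\Bigr\|_0\le2\kappa|\partial S|.$$

By (7), $M|S|\le\|\varphi\|_0+\kappa|S\cap Z|\le3\kappa|\partial S|$. Thus $h\ge M/(3\kappa)$.

*Sufficiency.* We verify by a standard exact-penalty argument that (1) is exact when $\alpha/\gamma>2M/\inf_{\mathcal F}h$. Near consensus, its Filippov velocities have the form

$$\omega_i=\alpha\sum_{j\in\mathcal N_i}u_{ij}-\gamma\nabla f_i,\qquad u_{ji}=-u_{ij},\quad\|u_{ij}\|\le1,\quad u_{ij}^\top e_{ij}=\|e_{ij}\|.$$

This is the antisymmetric containment proved in [1], which does not use acyclicity.

Suppose that a solution is at consensus in $\mathcal C$ at some time. Let $\bar R$ be the arithmetic mean of the matrices $R_i$, and put $L:=\frac14\sum_i\|R_i-\bar R\|_F^2$. Let $\xi_i$ be $e_{1i}$ minus the average of these vectors. Then $e_{ij}=\xi_j-\xi_i+O(L)$ and $\dot L=\sum_i\xi_i^\top\omega_i+O(L)$.

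Choose $M'>M$ with $\alpha/\gamma\ge2M'/h$. For a short time the gradients are bounded by $M'$, and (2) gives

$$\dot L\le-\alpha\sum_{\{i,j\}\text{ edge}}\|\xi_i-\xi_j\|+\gamma M'\sum_i\|\xi_i\|+O(L)\le O(L)$$

almost everywhere. By Grönwall's inequality, consensus persists during that time.

Summing the velocities shows that the common attitude moves with $\omega=-\frac\gamma n\nabla F$. This $C^1$ field points weakly inward on $\partial\mathcal C$, so the attitude remains in $\mathcal C$. The argument therefore continues for all time, and strong convexity gives convergence to $R^*$. ∎

### B. Proof of Corollary 2

By Theorem 1(ii), the matrices $A^{(1)},A^{(2)}$ and scalars $\gamma^{(1)},\gamma^{(2)}$ associated with the two degrees are the same on both paths.

On the $n$-agent path, the two edges at a central agent cut off sets of at most $n/2$ agents whose sizes add to $n-1$. By (9) and (19), this agent has $\|\Psi_i\|_0\ge(n-1)M$. Since $\|\Psi_i\|_0\le\bar\omega/|\gamma^{(2)}|$,

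$$\frac1{|\gamma^{(2)}|}\ge\frac{(n-1)M}{\bar\omega}. \tag{20}$$

For the path with $\nu\in\{5,n\}$ agents, put

$$N_\nu(y):=2A^{(1)}(y)^{-1}+(\nu-2)A^{(2)}(y)^{-1},\qquad N_\nu(0)=s_\nu I.$$

We claim that $0\le s_\nu\le\nu\mu/\lambda$. We may assume $s_\nu\ne0$. For small $y$, define $\omega(y):=-\nu N_\nu(y)^{-1}y$. The vectors $y+A_i(y)^{-1}\omega(y)$ are small and sum to zero. By Lemma 3 and $\sum_i\Psi_i=0$, they equal $m(\Psi_i)$ for a single mean $m$. Hence $(\omega(y),\dots,\omega(y))\in K(y,\dots,y)$.

Let $f$ be the common cost. Near $R_c$, every solution of $\dot R=R\,\omega(\nabla_Rf)^\wedge$, whose right-hand side is continuous, thus gives a Filippov solution in consensus. Along it, $r:=d(R,R_c)$ satisfies

$$\dot r=-\bigl(\nu\mu/s_\nu+o(1)\bigr)r\qquad\text{as }r\to0.$$

For small $r(0)>0$, the assumed estimate keeps this solution near $R_c$ and forces $\nu\mu/s_\nu\ge\lambda$. This proves the claim. Consequently,

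$$\frac{n-5}{|\gamma^{(2)}|}=|s_n-s_5|\le\frac{n\mu}\lambda.$$

Together with (20), this gives (10).

For the converse, take $\gamma=\lambda/\mu<\bar\omega/((n+1)M)$ and $\alpha=(\bar\omega-\gamma M)/2$. Then $\alpha/\gamma>nM/2$, and the inputs of (1) on a path are bounded by $2\alpha+\gamma M=\bar\omega$. By [1], the law is exact on every path with at most $n$ agents. For the common cost $f$, its consensus motion is $\omega=-\gamma\nabla f$, so $\dot r=-\lambda r$. ∎

## VII. Conclusion

For at least five agents, convergence from consensus determines the leading-order form of every regular isotropic memoryless optimization protocol on $\mathrm{SO}(3)$. On trees, this form consists of reciprocal signum coupling and the local gradient, multiplied by a local gain matrix. Within this class, the discontinuity and the size-dependent gain of (1) are unavoidable. For degree-based laws, so is its slowdown on paths. The results concern ideal Filippov dynamics. Laws without reflection symmetry, networks of at most four agents, and a quantitative version for approximately exact protocols are not treated here.
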